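# Noise-Tolerant Learning of Boolean Combinations of a Few Polyhedra over the Integer Grid in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a distribution-free algorithm for learning nonconvex regions with many faces in high dimension. The instance space is the grid $\{0,\ldots,n-1\}^d$, so an example has $b=d\lceil\lg n\rceil$ bits. The target is any Boolean function of $k$ convex polyhedra, each an intersection of at most $s$ halfspaces with arbitrary real coefficients. No margin is assumed. For every fixed $k$, and for $s$ and $1/\epsilon$ polynomial in $b$, the algorithm runs in time $2^{\tilde O(b^{2/3})}$. It tolerates random classification noise of any fixed rate below $1/2$. Under Massart noise of rate at most $\eta$, it misclassifies a noisy example with probability at most $\eta+\epsilon$. For nested differences of $r$ such polyhedra we obtain the same guarantees in time $2^{\tilde O(r\sqrt b)}$.

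Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]; I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Classification noise, PAC learning, polyhedra, Tukey depth

## 1. *Introduction*

We show how to learn Boolean combinations of a few convex polyhedra when the dimension is large. Let $\mathcal X=\{0,\ldots,n-1\}^d$, and let $b=d\lceil\lg n\rceil$ be the length of an example. The class $\mathcal P_{k,s}$ consists of the concepts $g(I_{P_1},\ldots,I_{P_k})$ over $\mathcal X$. Here $g$ is any Boolean function, each $P_i$ is an intersection of at most $s$ halfspaces, and $I_{P_i}$ is its indicator. Unions and differences of two polyhedra are the simplest nonconvex examples.

Bshouty et al. [1998] showed that such concepts can be learned in polynomial time, with random classification noise, when $d$ is a constant. Their running time is exponential in $d$. We learn $\mathcal P_{k,s}$ under every distribution in time

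$$\exp\Big((\lg 2b)^{O(k)}\; b^{2/3}\,\lg^{1/3}(2s/\epsilon)\Big)\cdot \mathrm{poly}\big(1/\epsilon,\lg(1/\delta)\big).$$

On the Boolean cube, with $s$ and $1/\epsilon$ polynomial in $d$, this is $2^{d^{2/3+o(1)}}$ for all $k=o(\lg d/\lg\lg d)$. For fixed $k$ the bound remains $2^{d^{1-\Omega(1)}}$ even with $2^{d^{0.99}}$ faces. We know of no earlier $2^{o(d)}$-time algorithm for the union of two arbitrary polyhedra with $d^3$ faces on the cube, even without noise.

The result has three restrictions. The examples are discretized, although the faces are not. The number $k$ of polyhedra must be small. The hypothesis is a program that can be evaluated within the stated time, and is not a member of $\mathcal P_{k,s}$.

## 2. *Limitations of the Known Techniques*

The covering method of Bshouty et al. [1998] lists all the ways in which a hyperplane can split the sample, and there are exponentially many in $d$. Low-degree polynomials do not help either, since an intersection of two halfspaces on the cube can have threshold degree $\Omega(d)$ [Sherstov 2013].

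Alman et al. [2026] instead look for a region on which each halfspace is almost constant. They rescale the data so that some points are far from the unknown hyperplane, and then use a random Gaussian vector to isolate such points. The rescaling gives no control over the side on which these points lie. With a few halfspaces, either side will do. For a polyhedron with many faces, only one side is useful: violating a face decides membership, while satisfying it leaves $s-1$ faces to go. The violating points may be exponentially closer to the hyperplane than the other points are.

Patel and Vempala [2026] reach the outside of a single polyhedron by choosing a halfspace that avoids all positive examples. This needs a margin. It also needs the labels to tell which points are inside the polyhedron, and with two polyhedra they no longer do.

Finally, a region that is almost entirely outside the first polyhedron may lose this property when we pass to a tiny subregion in order to deal with the second.

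## 3. *Our Contributions*

We construct a sampler that sees no labels. With subexponentially small probability, it returns a subexponentially small fraction of its input on which the target is almost constant. Labels are used only to choose among its outputs, which is the source of the noise tolerance. There are three ingredients.

The first step, ZOOM, creates a margin on a prescribed side of an unknown hyperplane. We show that among $q$ random grid points there is usually a subfamily whose average has Tukey depth $e^{-\tilde O(b/q)}$. If the $q$ points all violate one face, so does that average. It lies in many disjoint simplices of the sample, and rescaling these simplices gives an inverse-polynomial margin on the violating side.

The second step, ROUND, is repeated to turn this margin into a region in which only an $e^{-\nu}$ fraction of the points is on the wrong side. The cost in the exponent grows as $\sqrt{\nu d}$, rather than as $\nu\sqrt d$.

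The third ingredient protects earlier progress. ZOOM may magnify the exceptional points of earlier faces by $e^{\tilde O(b/q)}$, so we take $\nu$ somewhat larger than $b/q$. A round either magnifies them only mildly, or gives the new face twice the accuracy exponent of an earlier face, which it then replaces. Balancing $q$ against $\sqrt{\nu d}$ gives $b^{2/3}$.

Several ideas here are borrowed. Gaussian guessing, and restarts with geometrically increasing strength, are due to Alman et al. [2026]. Guessing several points that violate a common face is due to Patel and Vempala [2026]. Our exponential weights are those of stochastic localization [Eldan 2013]. The proof of Lemma 3 follows the induction of the sunflower lemma [Erdős and Rado 1960], with a count of possible sums as in Kane et al. [2017]. Reaching error $\eta+\epsilon$ by removing one good region at a time follows Diakonikolas et al. [2019].

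## 4. *Preliminaries*

We work in the PAC model [Valiant 1984]. Under *Massart noise* of rate at most $\eta<1/2$, the label of $x$ is flipped independently with an unknown probability $\eta(x)\le\eta$. This is the nonadaptive form of malicious classification noise [Sloan 1995]. *Random classification noise* [Angluin and Laird 1988] is the case $\eta(x)\equiv\eta$.

Throughout, $n,b\ge2$, $L=\lceil\lg b\rceil+1$ and $p=d+1$. Constants in $O(\cdot)$ are absolute. A halfspace $h$ may be open or closed, and $\bar h$ is its complement. Samples are multisets whose repeated points are treated as distinct elements. We write $Y(B)$ for the fraction of $Y$ that lies in $B$. The *depth* of a point $z$ under a distribution is the least probability of a closed halfspace containing $z$.

A *$(T,\epsilon)$-sampler* for a class $\mathcal C$ is a randomized algorithm that receives a nonempty unlabeled multiset $X$ of grid points and returns $Y\subseteq X$ in time $\mathrm{poly}(|X|,b,e^T)$. For each $f\in\mathcal C$, with probability at least $e^{-T}$, it must hold that $|Y|\ge e^{-T}|X|$ and that $f$ is constant on all but $\epsilon|Y|$ elements of $Y$.

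We use two tools, proved in the appendices. The first is a form of outlier removal [Blum et al. 1998; Dunagan and Vempala 2004].

**LEMMA 1.** *Let $A_1,\ldots,A_N$ be positive semidefinite $a\times a$ matrices of trace at most $\kappa\gamma$, where $\kappa,\gamma>0$, and let $K\ge2a\ln(1+\kappa)$. In polynomial time one can find a set $I$ of at least $N/2$ indices such that the matrix*
$$\Sigma=\gamma\,\mathrm{Id}+\frac1N\sum_{i\in I}A_i$$
*satisfies $\mathrm{tr}(\Sigma^{-1}A_i)\le K$ for all $i\in I$.*

We call $I$ the *core*.

The second tool is a random *filter* with a parameter $\tau\ge1$. Suppose each element $x$ of a multiset $Z$ carries a unit vector $\phi(x)$. The filter draws $g\sim N(0,\tau\,\mathrm{Id})$ and then keeps each $x$ independently with probability $\min\{1,e^{\langle g,\phi(x)\rangle-2\tau}\}$. It can imitate an exponential reweighting without knowing it.

**LEMMA 2.** *Let $\|v\|\le\tau$, and let $\pi$ be the distribution on $Z$ proportional to $e^{\langle v,\phi(x)\rangle}$. Suppose that $\pi(G)\ge\beta>0$, and that $\pi(B_i)\le\xi_i$ with $\xi_i>0$ for $i=1,\ldots,m$. With probability at least $\beta^2e^{-6\tau}/64$, the set $Y$ kept by the filter satisfies*
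$$|Y|\ge\beta e^{-3\tau}|Z|/8,\qquad Y(G)\ge\beta/8,\qquad Y(B_i)\le 8m\xi_i/\beta\quad\text{for all } i.$$

## 5. *Previous Work*

Bshouty et al. [1998] learn any Boolean function of $s$ halfspaces over $\mathbb R^d$ for fixed $d$. They tolerate random classification noise in every fixed dimension, and malicious classification noise in the plane. Their planar algorithm, like ours, forms regions without looking at the labels. (That paper also states a sample bound polynomial in both $s$ and $d$. This cannot hold for arbitrary combining functions, since $d$ halfspaces suffice to express every function on $\{0,1\}^d$. We do not use it.)

Alman et al. [2026] learn any function of $k$ halfspaces over $\mathbb R^d$ in time $2^{\sqrt d(\log d)^{O(k)}}$. Their result allows real inputs and is faster than ours when $s=1$. Its bound is subexponential only when the *total* number of faces is $O(\log d/\log\log d)$. Lu [2026] gives tradeoffs between time and sample size for intersections of two halfspaces.

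Patel and Vempala [2026] learn one polyhedron with $s$ faces and margin $\rho$ in time $\exp(O(\sqrt{d\log(1/\rho)\log s}))$, up to polynomial factors. A halfspace on the cube can have exponentially small margin, and then this bound is exponential.

Esfandiari and Hajiaghayi [2026] learn De Morgan formulas with $d^{2-\Omega(1)}$ halfspace leaves on the cube in time $2^{O(d/\log\log d)}$. They allow agnostic noise, which is more general than ours. Their result covers a fixed number of polyhedra with subquadratically many faces. In our noise models, we lower the exponent to $\tilde O(d^{2/3})$ and allow any polynomial number of faces.

On the negative side, one polyhedron with $\sqrt d$ faces already has statistical query complexity $2^{\tilde\Omega(\sqrt d)}$ [Klivans and Sherstov 2007]. Some limit on $k$ should also be expected, because every parity on the cube is a union of $\lceil d/2\rceil$ slabs. Allowing $k$ that large in time $2^{d^{1-\Omega(1)}}$ would improve on the algorithm of Blum et al. [2003] for noisy parity.

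## 6. *A Sampler for $\mathcal P_{k,s}$*

### 6.1. OUR ALGORITHM

The following quantities depend only on the grid:
$$W=(pn)^{p+1},\qquad K_0=\lceil2p\ln(1+pn^2W^2)\rceil,\qquad \rho=\frac1{6p^2K_0},$$
$$J=\lceil\lg(2/\rho^2)\rceil,\qquad \Gamma=8J,\qquad H=J+1,\qquad K=(p+1)\Gamma.$$
We have $b\le K_0=O(b^2L)$. Hence $\rho\le1/b$ and $L\le J=O(L)$.

The algorithm has integer parameters $k$, $q$, $\nu$ and $\Phi$, with $1\le k,q\le b$ and $\Gamma\le\nu\le b$. From these we define
$$u=\lceil3\sqrt\nu\rceil,\qquad \Delta=20\Gamma,\qquad M=3u\Delta,$$
$$M_i=(20H)^{k+1-i}M\quad(1\le i\le k+1),\qquad \tau=\lceil M_1\sqrt{7K}\rceil .$$

**ZOOM$(Y)$**

1. Draw $q$ points from $Y$ with replacement. Let $z$ be the average of a uniformly random nonempty subfamily of them.
2. While $z$ is in the convex hull of the unused points of $Y$, use linear programming to write it as a convex combination $\sum\alpha_xx$ of at most $p$ unused points, with all $\alpha_x>0$. These points form a *group* and become used. Set $v_x=\alpha_x(x,1)\in\mathbb R^p$.
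3. Apply Lemma 1, with $\gamma=W^{-2}$ and bound $K_0$, to the matrices $\sum_{x\in\text{group}}v_xv_x^{\mathsf T}$. Return the points of the groups in the core. Attach to each the vector $\tilde x=(K_0\Sigma)^{-1/2}v_x$, which has norm at most 1.

**ROUND$(Y,j)$**

1. Let $\sigma_j=2^{1-j}$ and $\hat x=(\tilde x,1)$. Apply Lemma 1, with $\gamma=\sigma_j^2$ and bound $K$, to the matrices $\hat x\hat x^{\mathsf T}$. Remove the core and repeat, until $\Gamma$ cores have been removed or nothing is left.
2. Choose one of these cores $Z$ at random, and let $\Sigma$ be its matrix. Append one coordinate to $(K\Sigma)^{-1/2}\hat x$ to make it a unit vector $\phi(x)$.
3. Return the subset of $Z$ kept by the filter with parameter $\tau$.

Lemma 1 applies with $\kappa=pn^2W^2$ in ZOOM and with $\kappa=4^J$ in ROUND. Figure 1 shows the whole sampler.

```
SAMPLE(X):
  Y <- X
  Repeat Φ times                      (each pass is a "phase")
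      With probability 1/2, return Y
      Y <- ZOOM(Y)
      For j = 0, ..., J
          Y <- ROUND(Y, j)
          With probability 1/2, exit the for loop
  Return Y
```
FIG. 1. The sampler. If $Y$ ever becomes empty, it is returned at once.

The tests that determine groups and cores involve only rational numbers of size $\mathrm{poly}(|X|,b)$, because they depend on the vectors $\tilde x$ only through inner products. They can be carried out exactly. The filter can be simulated to within total variation distance $2^{-t}$ in time $\mathrm{poly}(|X|,b,\tau,t)$. Taking $t$ to be a large multiple of $T$ changes the success probabilities below by a factor of at most 2, so we analyze the exact filter.

### 6.2. ANALYSIS

Our goal is the following theorem.

**THEOREM 1.** *For all $k,s\ge1$ and $0<\epsilon<1$, the class $\mathcal P_{k,s}$ over $\{0,\ldots,n-1\}^d$ has a $(T,\epsilon)$-sampler with*
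$$T=L^{O(k)}\,b^{2/3}\,\lg^{1/3}(2s/\epsilon).$$

We begin with the fact about averages.

**LEMMA 3.** *Draw $q$ points independently from any distribution on $\mathcal X$. With probability at least $1/2$, some nonempty subfamily has an average of depth at least $\delta_q=(qn)^{-d/q}/(2q)$.*

PROOF. Call a tuple *shallow* if the average of each nonempty subfamily has depth less than $\delta_q$. We claim that, for each $j$ and each $y\in\mathbb Z^d$, a random $j$-tuple is shallow and has sum $y$ with probability at most $j!\,\delta_q^j$.

This is clear for $j=0$. Let $j\ge1$. The probability is zero unless $y/j$ lies in a closed halfspace of probability less than $\delta_q$. Fix such a halfspace. Its complement is convex, so every tuple with sum $y$ has an entry $x_i$ in it. Given $x_i$, the other entries must form a shallow tuple with sum $y-x_i$. A union bound over $i$ gives $j\delta_q\cdot(j-1)!\,\delta_q^{j-1}$, proving the claim.

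A $q$-tuple has at most $(qn)^d$ possible sums. It is therefore shallow with probability at most $(qn)^d(q\delta_q)^q=2^{-q}$. □

**LEMMA 4.** *Let $h$ be a halfspace with $Y(h)\ge e^{-\ell}$, where $\ell\ge L$. With probability at least $e^{-3q\ell}$, ZOOM$(Y)$ returns a set $Y'$ with the following properties.*

(a) *$|Y'|\ge e^{-O(\ell+bL/q)}|Y|$.*

(b) *There is a unit vector $w$ such that $F(x)=\langle w,\tilde x\rangle$ is positive exactly on $Y'\cap h$, and $Y'(F\ge\rho)\ge\rho$.*

PROOF. All $q$ points fall in $h$ with probability at least $e^{-q\ell}$. Apply Lemma 3 to the uniform distribution on $Y\cap h$. With probability at least $e^{-q\ell}2^{-q-1}\ge e^{-3q\ell}$, the point $z$ is an average of grid points of $h$ and has depth at least $e^{-\ell}\delta_q$ in $Y$. Assume this happens.

When Step 2 stops, some closed halfspace contains $z$ and no unused point. So at least $e^{-\ell}\delta_q|Y|$ points were used, and the number $N$ of groups is at least $e^{-\ell}\delta_q|Y|/p$. The core $I$ has at least half of the groups. This gives (a).

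The sets $\mathcal X\cap h$ and $\mathcal X\setminus h$ are strictly separable. Thus the system
$$\langle w_0,(x,1)\rangle\ge1\quad(x\in\mathcal X\cap h),\qquad \langle w_0,(x,1)\rangle\le-1\quad(x\in\mathcal X\setminus h)$$
is feasible. By Cramer's rule, a vertex solution has $\|w_0\|\le W$.

In every group the numbers $\langle w_0,v_x\rangle$ sum to $\langle w_0,(z,1)\rangle\ge1$. Hence the sum $E_i$ of their squares over group $i$ is at least $1/p$. Put $S=\frac1N\sum_{i\in I}E_i\ge1/(2p)$ and $a^2=w_0^{\mathsf T}\Sigma w_0$. Then $a^2\le1+S\le3pS$, so the average of $E_i$ over $I$ is at least $a^2/(3p)$. By Cauchy–Schwarz and the core property, $E_i\le a^2K_0$ for $i\in I$. It follows that at least a $1/(6pK_0)$ fraction of the core groups have $E_i\ge a^2/(6p)$.

Such a group has a term $\langle w_0,v_x\rangle$ of absolute value at least $a/(\sqrt6\,p)$. Its terms have a positive sum, so one of them is at least $a/(\sqrt6\,p^2)$. Take $w=\Sigma^{1/2}w_0/a$. Then $F(x)=\langle w_0,v_x\rangle/(a\sqrt{K_0})$, which has the required sign, and each such group has a point with $F\ge\rho$. Groups have at most $p$ points, so (b) follows. □

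Fix $h$ and $F$ as in Lemma 4, and note that $|F|\le1$. For $0\le j\le J$ let $\beta_j=\rho\,32^{-j}$. A subset $Y$ of the output of ZOOM is *$j$-narrow* if, for some $c\in[\rho,1]$,
$$Y(F\ge c)\ge\beta_j\qquad\text{and}\qquad Y(|F-c|>\sigma_j)\le e^{-3\Gamma}.$$
The output itself is 0-narrow, with $c=\rho$. Since $\beta_j\ge2^{-6J}$, $k\le2^J$ and $J\ge3$, we have
$$2^{-\Gamma}\le\beta_j/4,\qquad 32k/\beta_j\le e^\Gamma,\qquad e^{-\Gamma}\le\sigma_j^2. \tag{1}$$

The analysis records earlier progress in a *stack* $(h_1,\nu_1),\ldots,(h_m,\nu_m)$ of halfspaces with *strengths* $\nu_i\ge\nu$. The algorithm does not know the stack.

**LEMMA 5.** *Let $Y$ be $j$-narrow and let the stack have $m<k$ entries. Suppose $Y(\bar h_i)\le e^{-\ell_i}$, where $\ell_i\le\nu_i$. With probability $e^{-O(\tau)}$, ROUND$(Y,j)$ returns a set $Y'$ with $|Y'|\ge e^{-O(\tau)}|Y|$ for which one of the following holds.*

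- Replace: *for some $i^*\le m$ with $3\nu_{i^*}<\tau$, we have $Y'(\bar h)\le e^{-2\nu_{i^*}}$.*
- Push: *$Y'(\bar h)\le e^{-\nu}$.*
- Narrow: *$j<J$ and $Y'$ is $(j+1)$-narrow.*

*Moreover, setting $i^*=k+1$ in the last two cases, every stack entry $i<i^*$ satisfies*
$$Y'(\bar h_i)\le\exp\!\big(-\ell_i+4\Gamma+4\nu_i(20H)^{i-i^*}\big). \tag{2}$$

We call $i^*$ the *level* of the round.

PROOF. Write $\beta=\beta_j$ and $\sigma=\sigma_j$.

*Choosing the core.* The function $\mathbf 1[F\ge c]-\beta/2$ has sum at least $\beta|Y|/2$ over $Y$. By (1), at most $\beta|Y|/4$ points lie in none of the cores. So the function has sum at least $\beta|Y|/(4\Gamma)$ over some core $Z$, which is chosen with probability at least $1/\Gamma$. This core satisfies $|Z|\ge e^{-2\Gamma}|Y|$, and
$$Z(F\ge c)\ge\beta/2,\qquad Z(|F-c|>\sigma)\le\sigma^2,\qquad Z(\bar h_i)\le e^{-\ell_i+2\Gamma}.$$
Since $|F-c|\le2$, the average of $(F-c)^2$ over $Z$ is at most $5\sigma^2$. For $\hat w=(w,-c)$ this gives $\hat w^{\mathsf T}\Sigma\hat w\le7\sigma^2$.

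*The available reweightings.* Let $t=(F-c)/\sigma$ and $\psi(\lambda)=\ln\mathbf E_Z\,e^{\lambda t}$. Let $\pi_\lambda$ be the distribution on $Z$ proportional to $e^{\lambda t}$. The function $\psi$ is convex, $\psi(0)=0$, and $\psi(\lambda)\ge\ln(\beta/2)\ge-\Gamma$ for $\lambda\ge0$.

The vector $v=(\lambda/\sigma)\big((K\Sigma)^{1/2}\hat w,0\big)$ satisfies $\langle v,\phi(x)\rangle=\lambda t(x)$ and $\|v\|\le\lambda\sqrt{7K}$. So for $0\le\lambda\le M_1$, Lemma 2 applies to $\pi_\lambda$, and $\psi(\lambda)\le\tau$. We will apply Lemma 2 with at most $k$ sets $B_i$ and with $\pi_\lambda(G)\ge\beta/4$. By (1), the filter then multiplies our bound on each $B_i$ by at most $e^\Gamma$. As $\tau\ge\Gamma$, the probability and the size are as claimed. Note also that
$$\pi_\lambda(\bar h)=\pi_\lambda(F\le0)\le e^{-\lambda c/\sigma-\psi(\lambda)}. \tag{3}$$

We now choose $\lambda$ according to the first of three cases that applies.

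*Case 1: $\psi(M_i)>3\nu_i$ for some $i\le m$.* Let $i^*$ be the least such index, and take $\lambda=M_{i^*}$ and $G=Z$. Then $3\nu_{i^*}<\tau$. By (3), the filter gives $Y'(\bar h)\le e^{\Gamma-3\nu_{i^*}}\le e^{-2\nu_{i^*}}$. This is Replace.

*Case 2: $\psi(M)+Mc/\sigma\ge2\nu$.* Take $\lambda=M$ and $G=Z$. By (3), $Y'(\bar h)\le e^{\Gamma-2\nu}\le e^{-\nu}$. This is Push. The condition of this case always holds when $j=J$, because then $\sigma\le\rho^2$, so $Mc/\sigma\ge M/\rho\ge3\nu$, while $\psi(M)\ge-\nu$.

*Case 3: otherwise.* Now $j<J$, and $-\nu\le\psi\le2\nu$ on $[0,M]$. Divide the middle third of $[0,M]$ at the points $\lambda_a=(u+a)\Delta$, for $0\le a\le u$. Put $d_a=\psi(\lambda_a)-\psi(\lambda_{a-1})$. By convexity,
$$-3\nu/u\le d_1\le\cdots\le d_u\le3\nu/u.$$
Hence $d_{a+1}-d_a\le6\nu/(u(u-1))\le1$ for some $a$. Take $\lambda=\lambda_a$ and $t_0=d_a/\Delta$. Under $\pi_\lambda$,
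$$\mathbf E\,e^{\Delta(t-t_0)}=e^{d_{a+1}-d_a}\le e,\qquad \mathbf E\,e^{-\Delta(t-t_0)}=1.$$
Markov's inequality gives $\pi_\lambda(|t-t_0|>1/4)\le4e^{-5\Gamma}\le e^{-4\Gamma}$. In other words, there is an interval $U$ of length $\sigma/2$ with $\pi_\lambda(F\notin U)\le e^{-4\Gamma}$.

The weight $e^{\lambda t}$ is at least 1 where $F\ge c$ and at most 1 elsewhere. Therefore $\pi_\lambda(F\ge c)\ge\beta/2$, and the set $G=\{F\ge c,\ F\in U\}$ has probability at least $\beta/4$. Let $c'=\max\{c,\min U\}$. Since $G$ is nonempty, $c'\in U$ and $c'\le1$. Also $F\ge c'$ on $G$. The filter gives $Y'(F\ge c')\ge\beta/32$ and $Y'(F\notin U)\le e^{-3\Gamma}$. So $Y'$ is $(j+1)$-narrow.

*The surviving entries.* In every case $\lambda\le M_{i^*}$, and $\psi(M_i)\le3\nu_i$ for each entry $i<i^*$. Let $\theta=(20H)^{i^*-i}$. Then $\theta\lambda\le M_i$, so $\psi(\theta\lambda)\le3\nu_i$ by convexity. Hölder's inequality gives
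$$\pi_\lambda(\bar h_i)\le e^{-\psi(\lambda)}\,e^{\psi(\theta\lambda)/\theta}\,Z(\bar h_i)^{1-1/\theta}\le\exp(-\ell_i+3\Gamma+4\nu_i/\theta).$$
Including these sets $\bar h_i$ in the same application of Lemma 2 yields (2). □

PROOF OF THEOREM 1. Let
$$\ell=L+\ln(ks/\epsilon),\qquad D=b^{1/3}\ell^{2/3},\qquad E=L^{C_0k}\,b^{2/3}\ell^{1/3},$$
where $C_0$ is a large constant. We show that $T=O(E)$ suffices.

If $E>b$, return a random element of $X$ together with all its copies. With probability at least $1/2$ there are at least $2^{-b-1}|X|$ of them, so this is a sampler with $T=O(b)$.

Assume then that $E\le b$, so that $\ell\le D\le b$. Run SAMPLE with
$$q=\lceil b/D\rceil,\qquad \nu=\lceil C_1LDH^k\rceil,\qquad \Phi=H^k,$$
where $C_1$ is a large constant chosen before $C_0$. Then $q\ell\le2b^{2/3}\ell^{1/3}$ and $\tau\le L^{O(k)}\sqrt{Db}=L^{O(k)}b^{2/3}\ell^{1/3}$. For large $C_0$ we have $k,\nu,\tau\le E\le b$.

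We describe a successful run, starting with an empty stack. Each stack halfspace will be the complement of a defining halfspace of one of the $k$ polyhedra, and different entries will belong to different polyhedra.

Before a phase, suppose that every polyhedron not represented in the stack contains all but an $\epsilon/k$ fraction of $Y$. Then the successful run stops. Otherwise, some unrepresented polyhedron has a defining halfspace whose complement $h$ satisfies $Y(h)\ge\epsilon/(ks)\ge e^{-\ell}$. We require ZOOM to succeed for $h$ as in Lemma 4, and each following round to succeed as in Lemma 5. Within $H$ rounds we reach Push or Replace, and the phase ends there. On Push, append $(h,\nu)$ to the stack. On Replace, delete entries $i^*,\ldots,m$ and put $(h,2\nu_{i^*})$ in position $i^*$.

*The run stops within $H^k$ phases.* Every strength has the form $2^a\nu$ and is at most $b$, so $0\le a<L$. Encode the stack by the vector of its $k$ exponents, with $-1$ for an empty position. Each coordinate has at most $L+1\le H$ possible values, and each phase increases the vector lexicographically.

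*The final set is almost monochromatic.* Consider entry $i$ of the final stack. When it was created, $Y(\bar h_i)\le e^{-\nu_i}$. Since then, positions $1,\ldots,i$ have not changed. By the lexicographic argument, at most $H^{k-i}$ phases have followed, and at most $H^{i^*-i}$ of them wrote to position $i^*$, for each $i<i^*\le k$. Hence for every $i<i^*\le k+1$, at most $H^{i^*-i}$ later rounds had level $i^*$. The last terms of (2) therefore add up to at most
$$4\nu_i\sum_{a\ge1}20^{-a}\le\nu_i/4.$$

By Lemma 4(a), each ZOOM multiplies $Y(\bar h_i)$ by at most $e^{O(LD)}$. The terms $4\Gamma$ in (2) contribute at most $4\Gamma H=O(LD)$ per phase. For large $C_1$, these losses add up to at most $\nu/4$ over all phases. At the end, then, $Y(\bar h_i)\le e^{-\nu_i/2}\le\epsilon/k$.

So each represented polyhedron contains at most an $\epsilon/k$ fraction of $Y$, and each of the others contains all but an $\epsilon/k$ fraction. The target is constant on all but $\epsilon|Y|$ points.

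*Probability and size.* The run has $O(H^{k+1})$ steps, counting coin tosses. Given the past, each step succeeds with probability at least $e^{-O(\tau+q\ell+LD)}$ and keeps at least that fraction of the points. The product of these bounds is at least $e^{-E}$ when $C_0$ is large. □

## 7. *Learning $\mathcal P_{k,s}$ with Noisy Data*

### 7.1. A NOISE-TOLERANT ALGORITHM

We now turn any $(T,\epsilon)$-sampler into a learner. The sampler returns subsets of its input and not rules for new points. We therefore first show how to label the hidden half of a sample.

Let $S=\lceil e^T/\epsilon\rceil$ and $N=\lceil e^T\ln(S/\epsilon)\rceil$. Take $m$ examples and hide each label independently with probability $1/2$. Draw in advance $SN$ random strings for the sampler, $N$ for each iteration of the loop in Figure 2.

```
COVER(X):
  While |X| > εm
      Run the sampler N times on X
      Call an output Y a candidate if |Y| ≥ exp(-T)|X|
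      If there is no candidate, exit the loop
      Choose a candidate Y and a bit y that minimize
          (number of visible labels in Y different from y) / |Y|
      Assign y to the points of Y and remove them from X
  Assign 0 to the remaining points
```
FIG. 2. The covering procedure. The loop runs at most $S$ times.

A hypothesis consists of a random position $i\le m$, examples for the other $m-1$ positions with their choice of hidden labels, and the random strings. To classify $x$, it places $x$ in position $i$ with a hidden label, runs COVER, and outputs the bit assigned to $x$. The learner builds $O(\lg(2/\delta)/\epsilon)$ independent hypotheses and returns the one that does best on a fresh sample.

### 7.2. ANALYSIS

**THEOREM 2.** *Let the target be in $\mathcal P_{k,s}$ over $\{0,\ldots,n-1\}^d$, with any distribution and with Massart noise of rate at most $\eta<1/2$. There is an algorithm that, with probability at least $1-\delta$, returns a hypothesis that disagrees with the label of a fresh noisy example with probability at most $\eta+\epsilon$. Its sample size, its running time, and the time to evaluate its hypothesis are at most*
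$$\exp\Big(L^{O(k)}\,b^{2/3}\,\lg^{1/3}(2s/\epsilon)\Big)\cdot\mathrm{poly}\big(1/\epsilon,\lg(1/\delta)\big).$$

The theorem follows from Theorem 1 and the next lemma, after dividing $\epsilon$ by 30.

**LEMMA 6.** *Let $\epsilon\le1/30$. Given a $(T,\epsilon)$-sampler for the target class, the learner of Section 7.1 has noisy error at most $\eta+16\epsilon$ with probability at least $1-\delta$. It runs in time $\mathrm{poly}(e^T,b,1/\epsilon,\lg(1/\delta))$.*

PROOF. Condition on the $m$ points and on the random strings. The set remaining after an iteration is determined by the indices of the outputs chosen so far. So at most $N^{S+1}$ sets can ever be candidates, whatever the labels are, and each has at least $m/S$ elements.

For such a set $Y$ and a bit $y$, let $\mu(Y,y)$ be the expected fraction of labels in $Y$ that differ from $y$. The number of visible disagreements and the number of hidden disagreements are each a sum of independent indicators with mean $\mu(Y,y)|Y|/2$. By Hoeffding's inequality, all these counts are within $\epsilon|Y|$ of their means, except with probability $8N^{S+1}e^{-2\epsilon^2m/S}$. This is at most $\epsilon$ for some $m=\mathrm{poly}(e^T,1/\epsilon)$.

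Now remove the conditioning. The strings of an iteration are independent of its input. So, except with probability $Se^{-Ne^{-T}}\le\epsilon$, every iteration has a candidate $Y$ on which the target equals some bit $y$ on all but an $\epsilon$ fraction. For that pair, $\mu(Y,y)\le\eta+\epsilon$.

When both events hold, the chosen pair has visible disagreement ratio at most $(\eta+\epsilon)/2+\epsilon$. Its hidden disagreement ratio is thus at most $\eta/2+3.5\epsilon$. Counting the leftover points and the two failure events, the expected number of mistakes on hidden labels is at most $(\eta/2+6.5\epsilon)m$.

A label is hidden with probability $1/2$, and COVER never reads a hidden label. Conditioning on position $i$ being hidden shows that one hypothesis has expected noisy error at most $\eta+13\epsilon$. By Markov's inequality, its error is at most $\eta+14\epsilon$ with probability at least $\epsilon$. With probability at least $1-\delta/2$, one of the independent hypotheses achieves this. Estimating all their errors to within $\epsilon$, with confidence $1-\delta/2$, completes the proof. □

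Under random classification noise, a hypothesis with error $\epsilon'$ against the target has noisy error $\eta+(1-2\eta)\epsilon'$. This gives the PAC guarantee, including the noise-free case.

**COROLLARY 3.** *The class $\mathcal P_{k,s}$ over the grid is PAC-learnable under random classification noise of rate at most a given $\eta_b<1/2$. The bounds are those of Theorem 2, with $\epsilon$ replaced by $\epsilon(1-2\eta_b)$.*

## 8. *Nested Differences of Many Polyhedra*

When the polyhedra are tested in a fixed order, we can allow many more of them. Let $\mathcal N_{r,s}$ consist of the concepts whose value at $x$ depends only on the least $i$ with $x\notin P_i$. Here $P_1,\ldots,P_r$ are intersections of at most $s$ halfspaces, and $P_{r+1}=\emptyset$. This class contains the nested differences $P_1\setminus(P_2\setminus(P_3\setminus\cdots))$ in the sense of Helmbold et al. [1990]. It also contains the decision lists of $s$ halfspaces whose output changes fewer than $r$ times.

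**THEOREM 4.** *The guarantees of Theorem 2 and Corollary 3 hold for $\mathcal N_{r,s}$ over $\{0,\ldots,n-1\}^d$, with the time and sample bound*
$$\exp\Big(r\,L^{O(1)}\sqrt{b\lg(2rs/\epsilon)}\Big)\cdot\mathrm{poly}\big(1/\epsilon,\lg(1/\delta)\big).$$

PROOF. Let $\ell=L+\ln(2rs/\epsilon)$. Run SAMPLE with $k=1$, $q=\lceil\sqrt{b/\ell}\,\rceil$, $\nu=\lceil\max\{\ell,\Gamma\}\rceil$ and $\Phi=r$. If $\nu>b$, use instead the trivial sampler from the proof of Theorem 1. We apply Lemma 5 with an empty stack, so every successful phase ends in Push.

The successful run maintains an index $i$ with $Y(P_i)\le e^{-\ell}$, starting from $i=r+1$. Suppose that for some $i'<i$, a defining halfspace of $P_{i'}$ has a complement $h$ with $Y(h)\ge e^{-\ell}$. Then we perform a phase for $h$. Afterwards $Y(P_{i'})\le Y(\bar h)\le e^{-\ell}$, and we replace $i$ by $i'$.

This happens at most $r$ times. When it no longer applies, all but an $(rs+1)e^{-\ell}\le\epsilon$ fraction of $Y$ lies inside $P_1,\ldots,P_{i-1}$ and outside $P_i$. The target is constant on these points.

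Each phase costs $O(q\ell+bL/q+H\tau)=L^{O(1)}\sqrt{b\ell}$ in the exponents of the probability and of the size. Now apply Lemma 6. □

On the cube, with $s$ and $1/\epsilon$ polynomial in $d$, this bound is subexponential for up to $d^{1/2-\Omega(1)}$ nested polyhedra.

## 9. *Concluding Remarks*

We have shown that any Boolean function of a fixed number of polyhedra with polynomially many faces can be learned from noisy $b$-bit grid examples in time $2^{\tilde O(b^{2/3})}$. The power of $b$ does not depend on the number of polyhedra, and the coefficients of the faces play no role.

Several questions remain open. We do not know whether $2/3$ can be lowered to $1/2$, the exponent of the statistical query lower bound for one polyhedron. We do not obtain a bound independent of the precision of the examples: Lemma 3 has no such analogue, as a continuous distribution on the moment curve shows for $q\le d/2$. We also do not know how to handle arbitrary functions of $d^{\Omega(1)}$ polyhedra. Finally, under Massart noise we reach error $\eta+\epsilon$, which can exceed the optimal error when most points are less noisy than $\eta$.

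## *Appendix A. Proof of Lemma 1*

Start with all indices in $I$. While some $i\in I$ has $\mathrm{tr}(\Sigma^{-1}A_i)>K$, delete it and update $\Sigma$, keeping the denominator $N$ fixed. By concavity of $\ln\det$, each deletion lowers $\ln\det\Sigma$ by more than $K/N$. At all times $\gamma\,\mathrm{Id}\preceq\Sigma\preceq\gamma(1+\kappa)\,\mathrm{Id}$, so the total decrease is at most $a\ln(1+\kappa)\le K/2$. There are therefore at most $N/2$ deletions. □

## *Appendix B. Proof of Lemma 2*

Define
$$\Psi=\mathbf 1_G-\frac\beta8-\frac{\beta}{8m}\sum_{i=1}^m\frac{\mathbf 1_{B_i}}{\xi_i},$$
omitting the last term if $m=0$. Let $\omega=\beta e^{-5\tau/2}/8$, and let $\mathcal E$ be the event that $\sum_{x\in Y}\Psi(x)\ge\omega|Z|$. Since $\Psi\le1$, this event implies the size bound. Positivity of the sum implies the other two conclusions.

Suppose first that $g$ is drawn from the shifted distribution $N(v,\tau\,\mathrm{Id})$. Then $\langle g,\phi(x)\rangle=y_x+\sqrt\tau\,\zeta$, where $y_x=\langle v,\phi(x)\rangle\in[-\tau,\tau]$ and $\zeta$ is standard normal. The probability of keeping $x$ is at most $e^{y_x-3\tau/2}$. It is at least half of this, because the truncation at 1 has no effect when $\zeta\le\sqrt\tau$, and
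$$\mathbf E\big[e^{\sqrt\tau\zeta}\,\mathbf 1[\zeta\le\sqrt\tau]\big]=e^{\tau/2}/2.$$
Consequently,
$$\mathbf E\sum_{x\in Y}\Psi(x)\ \ge\ e^{-3\tau/2}\Big(\sum_{x\in Z}e^{y_x}\Big)\Big(\frac\beta2-\frac\beta8-\frac\beta8\Big)\ \ge\ 2\omega|Z|.$$
The sum never exceeds $|Z|$, so $\mathcal E$ has probability at least $\omega$ under the shifted distribution.

The likelihood ratio of the shifted distribution to the true one has second moment $e^{\|v\|^2/\tau}\le e^\tau$ under the true distribution. By Cauchy–Schwarz, the true probability of $\mathcal E$ is at least $\omega^2e^{-\tau}=\beta^2e^{-6\tau}/64$. □
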